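# SINGLE-VALUED LOCAL CONVEX CONJUGATES AND CUBIC MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convex conjugate of a function on a constraint manifold may have several branches over one dual vector. We bound their number from below in terms of dimensions alone. Suppose that the data are $C^\infty$, the manifold has dimension $k$, no open piece of it lies in a hyperplane of $R^n$, and the conjugate is defined somewhere. If there are never more than $N$ branches, then $n+1\le\binom{k+3}{3}+(N-1)k(k+3)/2$. The bound is attained when $N=1$ and when $k=1$. For $N=1$ and $k\ge2$, the closed connected analytic manifolds attaining it are exactly those obtained from hyperbolicity cones of cubic forms. We also find the largest $n$ for which, under the same assumptions on the data, local Fenchel duality can always give the global optimum.

## INTRODUCTION

Bertsekas (1978) extended convex conjugacy to a function $f$ on a manifold $M=\{x\in R^n\mid h(x)=0\}$. One follows a nondegenerate local maximum $x(y)$ of $y'x-f(x)$ on $M$ as $y$ varies, and sets

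$$\phi(y)=y'x(y)-f[x(y)].$$

The result depends on which local maximum is followed. Bertsekas observed that there are at most countably many choices for each $y$, and singled out the case where there is at most one. A sphere and a cubic curve served as examples of this case, and a cosine curve as an example of its failure.

One might hope to secure a single-valued conjugate in general by shrinking $M$ to a small neighborhood, or by making $f$ sufficiently convex. We show that there is an obstruction which depends only on $n$ and $k=\dim M$. Put

$$n_2=\binom{k+2}{2}-1=\frac{k(k+3)}2,\qquad n_3=\binom{k+3}{3}-1 .$$

Assume that the data are $C^\infty$, that no open piece of $M$ lies in a hyperplane, and that the conjugate is defined somewhere. Proposition 1 shows that a conjugate with at most $N$ branches requires

$$n\le n_3+(N-1)n_2. \tag{1}$$

For $N=1$ this is sharp for every $k$. For instance, a connected analytic surface spanning $R^9$ can carry a function with a nonempty single-valued conjugate, but no open piece of one spanning $R^{10}$ can. Proposition 2 classifies the closed connected analytic manifolds of dimension $k\ge2$ attaining the bound for $N=1$. Proposition 3 shows that the corresponding threshold for global validity of local Fenchel duality is $n_2$.

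The closest earlier results concern compact manifolds. Kuiper (1970) proved that $n\le n_2$ if $M$ is compact and connected, spans $R^n$, and almost every linear function has only one local minimum on it. For $k\ge2$, Little and Pohl (1971) showed that equality holds only for projective images of the quadratic Veronese manifold. Cecil and Ryan (1985) give an account of both theorems. Van Gemmeren (1996) bounded the codimension of noncompact manifolds under a tightness hypothesis, which we do not make.

Kuiper's argument uses the existence of global minima, and his bound fails without it. Indeed, a cubic polynomial has at most one strict local minimum (see Ahmadi and Zhang, 2022, Section 3.1). Our results show that this example is extremal. To our knowledge, neither (1) nor the classification has appeared before. We borrow from Kuiper the device of preserving a minimum by adding functions whose first and second derivatives vanish there.

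Throughout, smooth means $C^\infty$, hyperplanes are affine, and transposes are indicated by primes. The set $M$ is a smooth embedded submanifold of $R^n$, without boundary and of dimension $k\ge1$, and $f:R^n\to R$ is smooth. A *nondegenerate minimum* is a critical point with positive definite Hessian in local coordinates. We use repeatedly that finitely many nondegenerate minima persist under perturbations that are small in $C^2$ near them. For a function $w$ on $R^k$ we write $J_uw=(\nabla w(u),\nabla^2w(u))$. The linear map $J_u$ has rank at most $n_2$.

## 2. BRANCHES OF LOCAL CONVEX CONJUGATE FUNCTIONS

Let $f_y$ be the restriction of $f(x)-y'x$ to $M$, and let $X(y)$ be its set of nondegenerate minima. If $M$ is given locally by $h=0$ with independent gradients, then $x\in X(y)$ exactly when $x$ and a unique multiplier satisfy conditions (4) of Bertsekas (1978). Thus $f$ is *$h$-locally convex* at $x$, in his terminology, exactly when $x\in X(y)$ for some $y$. The choice of $h$ is immaterial. By his Proposition 2, each $x\in X(y)$ determines a local conjugate $\phi$ near $y$ with $\nabla\phi(y)=x$. We call it a *branch*.

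**Definition 1:** The conjugate of $f$ has *at most $N$ branches* if $X(y)$ has at most $N$ points for every $y\in R^n$. It is *single-valued* if this holds with $N=1$.

We make the following assumptions.

H1) No nonempty relatively open subset of $M$ lies in a hyperplane.

H2) The function $f$ is $h$-locally convex at some point $\bar x\in M$.

For connected real analytic $M$, assumption H1) says only that $M$ itself lies in no hyperplane. This can be arranged by passing to its affine hull.

**Example 1:** For $d=2,3$, let $M_d\subset R^{n_d}$ be the image of $R^k$ under the monomials of degrees $1,\dots,d$. It is a polynomial graph, and so is defined by polynomial equations with independent gradients. With $f=0$, assumptions H1) and H2) hold, and each $f_y$ is a polynomial of degree at most $d$. The Hessian of $f_y$ is affine, so the region where it is positive definite is convex. On that region $f_y$ is strictly convex. Hence the conjugate is single-valued.

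**Example 2:** Let $N\ge1$, and let $M$ be the image of $(t,z)\in R\times R^{k-1}$ under the monomials

$$t^a\quad(1\le a\le 2N+1),\qquad z_jt^b\quad(0\le b\le N+1).$$

Here $n=(k+1)N+2k-1$. With $f=|z|^2$, assumptions H1) and H2) hold, and

$$f_y=|z|^2+z'c(t)+a(t)=|z+c(t)/2|^2+r(t),\qquad r=a-|c|^2/4 .$$

The nondegenerate minima of $f_y$ correspond to those of $r$. The degree of $r$ is at most $2N+2$, and its coefficient of $t^{2N+2}$ is nonpositive. If $r$ had $N+1$ nondegenerate minima, its derivative would change sign $2N+1$ times, the last time from negative to positive. This is impossible, so there are at most $N$ branches.

**Example 3:** For smooth manifolds, H1) cannot be weakened to the condition that $M$ spans $R^n$. Choose unit vectors $a_1,\dots,a_r\in R^2$ and $0<\rho<1$ so that the caps $\{|u|<1,\ a_i'u>\rho\}$ are disjoint. Let $\psi$ be smooth and zero on $(-\infty,0]$, with second derivative $\ddot\psi$ strictly increasing on $[0,\infty)$. The graph of the $r$ functions $\psi(a_i'u-\rho)$ over the open unit disc spans $R^{r+2}$. For $f=|u|^2$, the Hessian of $f_y$ is positive definite exactly where

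$$y_{i+2}\,\ddot\psi(a_i'u-\rho)<2,\qquad i=1,\dots,r.$$

This region is convex, so the conjugate is single-valued, however large $r$ is.

To prove (1) we replace functions by their leading Taylor terms. Let $U$ be a finite dimensional space of smooth functions near $0\in R^k$. Let $U^d(q)$ consist of those members whose derivatives of orders $0,\dots,d-1$ vanish at $q$. Let $G_d(U)$ be the space of Taylor terms of degree $d$ at $0$ of the members of $U^d(0)$, and put $G(U)=\bigoplus_dG_d(U)$. Then

$$\dim G_d(U)=\dim U^d(0)-\dim U^{d+1}(0).$$

Part 1) of the next lemma is a form of Cartan's prolongation property (see Landsberg, 1998, Theorem 4.2.7).

**Lemma 1:** 1) If $\dim U^d(q)$ is constant near $q=0$, then the partial derivatives of all orders of the members of $G_d(U)$ belong to $G(U)$.

2) Let $g$ be smooth, with $g(u)=g(0)+|u|^2+O(|u|^3)$. Suppose that $|u|^2+Q(u)$ has $N$ nondegenerate minima for some $Q\in G(U)$. Then, given any neighborhood of $0$, there is $w\in U$ such that $g+w$ has at least $N$ nondegenerate minima in that neighborhood.

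**Proof:** 1) Let $w_q\in U^j(q)$ depend smoothly on $q$, where $j\geq1$, and put $\dot w_q=\partial w_q/\partial q_i$. Differentiating the identities $(\partial^\gamma w_q)(q)=0$ gives

$$(\partial^\gamma\dot w_q)(q)=-(\partial^\gamma\partial_iw_q)(q),\qquad|\gamma|<j. \tag{2}$$

Thus $-\dot w_q$ is a smooth family in $U^{j-1}(q)$. At $q=0$, its term of degree $j-1$ is the $i$th partial derivative of the term of degree $j$ of $w_0$. By the constant dimension hypothesis, every member of $U^d(0)$ extends to a smooth family in $U^d(q)$. Repeated differentiation proves the assertion.

2) Write $Q=\sum Q_d$, and choose $w_d\in U^d(0)$ with term $Q_d$ in degree $d$. For $w=\sum\varepsilon^{2-d}w_d$ we have, as $\varepsilon\to0$,

$$\varepsilon^{-2}[(g+w)(\varepsilon u)-g(0)]\to|u|^2+Q(u)$$

in $C^2$ on bounded sets. Take $\varepsilon$ small. Q.E.D.

The next lemma supplies a point at which an additional minimum can be placed.

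**Lemma 2:** Let $E\ne\{0\}$ be a finite dimensional space of polynomials on $R^k$ vanishing at $0$, and let $E_1,\dots,E_s$ be subspaces of $E$. There exist $v\ne0$ and $F\in E$ such that $\nabla F(v)=v$ and the rank of $J_u$ on each $E_i$ is constant for $u$ near $v$.

**Proof:** Let $B$ be the set of $u$ where one of these ranks is below its maximum. It is a proper algebraic subset, and so has measure zero.

Let $r\ge1$ be the maximum over $u$ of $\dim\{\nabla F(u)\mid F\in E\}$. Choose $F_1,\dots,F_r\in E$ such that the open set $O$ where their gradients are independent is nonempty. Put $\Psi=(F_1,\dots,F_r)$.

Near each point of $O$, complete $a=\Psi(u)$ to coordinates $(a,b)$ ranging over a box. By maximality of $r$, every member of $E$ depends only on $a$ in this box. The condition $J_uF=0$ is invariant under changes of coordinates. Hence membership in $B$ also depends only on $a$. By Fubini's theorem and a countable covering, $\Psi(B\cap O)$ has measure zero in $R^r$. By Sard's theorem, so does $\Psi(R^k\setminus O)$.

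Choose $c\ne0$ in the open set $\Psi(O)$ and outside these two null sets. Then $\Psi^{-1}(c)$ is nonempty and closed, lies in $O\setminus B$, and does not contain $0$. Let $v$ be a point of it nearest to $0$. The Lagrange multiplier rule expresses $v$ as a linear combination of the $\nabla F_i(v)$. Since $v\notin B$, the ranks are constant near $v$. Q.E.D.

**Lemma 3:** Let $W$ be a finite dimensional space of polynomials on $R^k$ containing the homogeneous components and the partial derivatives of its members. Put $e=\dim W^4(0)$. For some $w\in W$, the function $|u|^2+w(u)$ has at least $1+\lceil e/n_2\rceil$ nondegenerate minima.

**Proof:** We use induction on $e$. If $e=0$, take $w=0$. Otherwise apply Lemma 2 to $E=W^4(0)$ and its finitely many distinct subspaces $W^d(0)$, $d\ge4$. With the resulting $v$ and $F$, define

$$g(u)=|u|^2-4F(u)+2(u-v)'\nabla F(u).$$

By Euler's identity and the hypotheses on $W$, the polynomial $g-|u|^2$ belongs to $W$. It is $O(|u|^3)$ at the origin. Moreover

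$$\nabla g(u)=2u-2\nabla F(u)+2\nabla^2F(u)(u-v),$$

so that $\nabla g(v)=0$ and $\nabla^2g(v)=2I$. Thus $0$ and $v$ are both nondegenerate minima of $g$.

We now split the minimum at $0$ while preserving the one at $v$. Let

$$U=\{w\in W\mid J_vw=0\}.$$

By Taylor's formula, $W$ is invariant under translations. Translation by $q$ identifies $U^d(q)$ with the kernel of $J_{v-q}$ on $W^d(0)$. Hence $\dim U^d(q)$ is constant near $q=0$ for every $d\ge4$.

Let $\tilde W$ be spanned by the spaces $G_d(U)$, $d\ge4$, and all derivatives of their members. It satisfies the hypotheses of the present lemma, and $\tilde W\subset G(U)$ by part 1) of Lemma 1. Consequently

$$\tilde e:=\dim\tilde W^4(0)=\dim U^4(0)=e-\operatorname{rank}(J_v|_E).$$

Since $\nabla F(v)\ne0$, we have $e-n_2\le\tilde e<e$. By induction, there is $Q\in\tilde W$ such that $|u|^2+Q$ has at least $1+\lceil\tilde e/n_2\rceil\ge\lceil e/n_2\rceil$ nondegenerate minima.

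Part 2) of Lemma 1 gives $w\in U$ such that $g+w$ has that many nondegenerate minima in $|u|<|v|/2$. It has one more at $v$, because $J_vw=0$. Q.E.D.

**Proposition 1:** Let H1) and H2) hold.

1) If $n>n_3$, then for every neighborhood of $\bar x$ there is $y$ such that $X(y)$ contains at least

$$1+\left\lceil\frac{n-n_3}{n_2}\right\rceil$$

points of that neighborhood whose branches take distinct values at $y$.

2) If the conjugate has at most $N$ branches, then (1) holds. Equality is attained for $N=1$ and every $k$, and for $k=1$ and every $N$.

**Proof:** Let $V$ be the space of restrictions to $M$ of affine functions. By H1), it has dimension $n+1$ on every nonempty open subset of $M$.

The set where $f$ is $h$-locally convex is open in $M$. Indeed, a small change in $y$ makes any nearby point critical and preserves positive definiteness. Take a neighborhood of $\bar x$ inside this set and inside the given neighborhood. In it choose a point $p$ minimizing $\sum_{d=0}^{n+2}\dim V^d(p)$. Each summand is upper semicontinuous, so each is constant near $p$. Choose $y$ and coordinates $u$ centered at $p$ such that

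$$f_y(u)=f_y(0)+|u|^2+O(|u|^3).$$

Since $\dim V^1(0)=n$, there is $d$ with $1\le d\le n+1$ such that $V^d(q)=V^{d+1}(q)$ near $0$. By (2), the $q$-derivatives of a smooth basis of $V^{d+1}(q)$ lie in the span of that basis. Along segments the basis therefore solves a linear differential equation, and its span is independent of $q$. The members of this span vanish at every $q$ near $0$, so the span is zero by H1).

It follows that all the dimensions $\dim V^j(q)$ are constant near $0$, and that

$$\dim G(V)=n+1. \tag{3}$$

By Lemma 1, $W=G(V)$ is closed under differentiation. The polynomials of degree at most three have dimension $n_3+1$, so

$$e=\dim W^4(0)=\dim V^4(0)\ge n-n_3. \tag{4}$$

Lemma 3 and part 2) of Lemma 1 give $w\in V$ such that $f_y+w$ has at least $1+\lceil e/n_2\rceil$ nondegenerate minima near $p$. Up to a constant, $f_y+w$ equals $f_{\tilde y}$ for some $\tilde y$. The corresponding branches have distinct gradients at $\tilde y$, so a suitable small change of $\tilde y$ makes their values distinct.

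This proves part 1) and inequality (1). Examples 1 and 2 give the cases of equality. Q.E.D.

Example 2 also shows that linear growth in $N$ is the correct order in (1) for each fixed $k$. Example 1 shows that, for each fixed $N$, the bound is exact up to a factor tending to one as $k\to\infty$.

## 3. MANIFOLDS ATTAINING THE BOUND

Let $\pi$ be a cubic form on $R^{k+1}$, and let $K$ be a connected component of $\{\pi>0\}$. Let $\nu(z)\in R^{n_3+1}$ be the vector of all cubic monomials in $z$. Since $\pi(z)$ is linear in $\nu(z)$, the set $\nu(\{\pi=1\})$ lies in a hyperplane, which we identify with $R^{n_3}$.

The map $\nu$ is injective and proper, and is an immersion away from $0$. The set $\{\pi=1\}$ is a regular level set by Euler's identity. Hence $\nu(\{\pi=1\})$ is a closed analytic manifold of dimension $k$, whose components are the sets

$$M(\pi,K)=\{\nu(z)\mid z\in K,\ \pi(z)=1\}.$$

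Identify $M(\pi,K)$ with the set of rays in $K$. Its affine functions are then the ratios $c/\pi$, with $c$ a cubic form. In particular it spans $R^{n_3}$.

**Definition 2:** The pair $(\pi,K)$ is *hyperbolic* if $t\mapsto\pi(z+te)$ has only real roots for all $e\in K$ and $z\in R^{k+1}$.

By a theorem of Gårding (1959), $K$ is then convex. The form $\pi=z_0^3$ gives the manifold $M_3$ of Example 1. Other instances are $z_0z_1z_2$ on the positive orthant, and the determinant on positive definite $3\times3$ matrices.

**Proposition 2:** Let $k\ge2$ and $n=n_3$. Let $M$ be connected, real analytic, closed in $R^n$, and contained in no hyperplane. The following are equivalent.

1) Some smooth $f$ satisfying H2) has a single-valued conjugate.

2) An affine isomorphism carries $M$ onto $M(\pi,K)$ for a hyperbolic pair $(\pi,K)$.

In that case one may take $f=0$, which is $h$-locally convex at every point of $M$.

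Steps (b)–(d) below recover a Veronese manifold from a differential condition. General rigidity theorems of this kind are known (Se-ashi, 1988), but we give a direct argument.

**Proof:** Assume 1). No $w\in V$ has two nondegenerate minima, since otherwise $f+w/\varepsilon$ would have two for small $\varepsilon>0$. Also the number $e$ in (4) must be zero. As $\dim V=n_3+1$, there is therefore a coordinate neighborhood $\Omega$ with the following property: for each $p\in\Omega$, every polynomial of degree at most three is the third order Taylor polynomial at $p$ of exactly one member of $V$.

(a) *A restriction on quartic terms.* Fix $p\in\Omega$. For a cubic form $C$, write the corresponding member of $V$ as

$$w(p+u)=C(u)+D_C(u)+O(|u|^5).$$

The quartic form $D_C$ is linear in $C$. We claim that

$$\nabla C(v)=0\quad\Longrightarrow\quad D_C(v)=0. \tag{5}$$

Otherwise scale $C$ so that $D_C(v)=1$, and take linear coordinates $(t,z)\in R\times R^{k-1}$ centered at $p$ with $v=(1,0)$. Then $C$ has no terms $t^3$ or $t^2z_j$. Let $w_1,w_2\in V$ have third order Taylor polynomials $t^2$ and $|z|^2$. Evaluating at $(\varepsilon t,\varepsilon^2z)$, we obtain

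$$\varepsilon^{-4}w\to t^4,\qquad\varepsilon^{-2}w_1\to t^2,\qquad\varepsilon^{-4}w_2\to|z|^2+\beta t^4$$

in $C^2$ on bounded sets, for some constant $\beta$. A linear combination converges to $t^4-2t^2+|z|^2$, which has two nondegenerate minima. This contradiction proves (5).

For $v\ne0$ the map $C\mapsto\nabla C(v)$ is onto $R^k$. Hence (5) gives $D_C(v)=b(v)'\nabla C(v)$, with $b$ continuous on $R^k\setminus\{0\}$. Take $C(u)=(\xi'u)^3$ with $\xi\neq0$. Then $D_C(u)=O((\xi'u)^2)$ near each nonzero point of the hyperplane $\xi'u=0$. These points are dense in the hyperplane because $k\ge2$. Therefore

$$D_C(u)=(\xi'u)^2P(u) \tag{6}$$

for a quadratic form $P$ depending on $p$ and $\xi$.

(b) *Smooth cube roots.* Let $w_{p,\xi}\in V$ have third order Taylor polynomial $(\xi'u)^3$ at $p$. The map $(p,\xi)\mapsto w_{p,\xi}$ is smooth. Its derivative in a direction $(a,\eta)$ is the member of $V$ whose third order Taylor polynomial at $p$ is

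$$3(\xi'u)^2(\eta'u)-3(\xi'a)(\xi'u)^2-a'\nabla D_C(u).$$

For $\xi\ne0$, equation (6) shows that this vanishes exactly when

$$\xi'a=0,\qquad3\eta'u=a'\nabla P(u)\quad\text{for all }u.$$

The kernel of the derivative thus has constant dimension $k-1$, and projects isomorphically onto $\{a\mid\xi'a=0\}$.

Fix $p$ and $\xi_0\ne0$. By the constant rank theorem, for $\xi$ near $\xi_0$ the level set through $(p,\xi)$ projects locally onto a hypersurface through $p$ that depends smoothly on $\xi$. Write this hypersurface as $\rho(x,\xi)=0$, with $\rho$ smooth and $\nabla_x\rho\ne0$. At each of its points $q$, the function $w_{p,\xi}$ equals some $w_{q,\zeta}$, and so vanishes with its first and second derivatives.

Taylor's formula now gives $w_{p,\xi}(x)=\rho(x,\xi)^3m(x,\xi)$, with $m$ smooth and $m(p,\xi_0)\ne0$. Consequently the real cube root

$$\ell_{p,\xi}(x)=w_{p,\xi}(x)^{1/3},\qquad x\in M,$$

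is smooth in $(x,\xi)$ near $(p,\xi_0)$. At $x=p$ it vanishes and has gradient $\xi$.

(c) *The cube roots are linear in $\xi$.* Choose $a_0\ne0$ orthogonal to $\xi_0$. As $\varepsilon\to0$, the function $\varepsilon^{-1}\ell_{p,\xi}(p+\varepsilon a)$ converges to $\xi'a$ in $C^1$ near $(a_0,\xi_0)$. So, for all $x$ in some nonempty open set, $\xi\mapsto\ell_{p,\xi}(x)$ vanishes on a hypersurface near $\xi_0$.

For such $x$, the Hessian of the cubic form $\xi\mapsto w_{p,\xi}(x)$ vanishes on that hypersurface. Being linear in $\xi$, it vanishes on a subspace of dimension at least $k-1$. The form is then invariant under translations by this subspace, and so is the cube of a linear form.

Being such a cube is an algebraic condition: the $k\times k^2$ matrix of third derivatives has rank at most one. The coefficients of our form belong to $V$, and so are analytic on the connected manifold $M$. The condition therefore holds for every $x\in M$. Thus $\ell_{p,\xi}$ is linear in $\xi$, and

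$$L_p=\{\ell_{p,\xi}\mid\xi\in R^k\}$$

is a $k$-dimensional space of functions on $M$. Any basis of it forms a smooth coordinate system near $p$, centered at $p$. By uniqueness of the member of $V$ with a given Taylor polynomial, for $q\in\Omega$ we have

$$\ell\text{ smooth near }q,\quad\ell(q)=0,\quad\ell^3\in V\quad\Longrightarrow\quad\ell\in L_q. \tag{7}$$

(d) *Identification of $M$.* For a space $A$ of functions, write $A[q]$ for the subspace vanishing at $q$. Take $p_0\in\Omega$, and take $p_1\ne p_0$ in a neighborhood of $p_0$ within $\Omega$ on which a basis of $L_{p_0}$ gives coordinates. By (7),

$$L_{p_0}\cap L_{p_1}=L_{p_0}[p_1].$$

This space has dimension $k-1\ge1$, so $L=L_{p_0}+L_{p_1}$ has dimension $k+1$.

Choose a small ball $B\subset\Omega$ near $p_1$ on which both spaces give coordinates and some member of their intersection has no zero. For $q\in B$, the spaces $L_{p_0}[q]$ and $L_{p_1}[q]$ have dimension $k-1$ and meet in dimension $k-2$. Their sum is therefore $L[q]$. By (7), it lies in $L_q$.

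Thus $\ell^3\in V$ for every $\ell\in L$ that has a zero in $B$. This includes the nonempty open set of those $\ell$ that change sign in $B$. Since $\ell^3$ depends polynomially on $\ell$, we conclude that $\ell^3\in V$ for all $\ell\in L$. By polarization, $V$ contains all products of three members of $L$.

Choose a basis $z=(\ell_0,\dots,\ell_k)$ of $L$ with $\ell_1,\dots,\ell_k\in L_{p_1}$ and $\ell_0(p_1)\ne0$. The ratios $\ell_i/\ell_0$ are coordinates near $p_1$. Hence $c\mapsto c(z)$ is an injection from cubic forms into $V$, and by dimension it is a bijection. In particular $\pi(z(x))=1$ on $M$ for some cubic form $\pi$.

The components of $\nu(z(x))$ form a basis of $V$. So $x\mapsto\nu(z(x))$ is the restriction of an affine isomorphism of $R^n$ onto the hyperplane containing $\nu(\{\pi=1\})$. The image of $M$ is closed and connected, and it is open in $\nu(\{\pi=1\})$ because the dimensions agree. It is therefore a component $M(\pi,K)$.

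(e) *Hyperbolicity.* Suppose that $t\mapsto\pi(z+te)$ has a nonreal root for some $z$ and some $e\in K$. On the plane spanned by $z$ and $e$, the form $\pi$ is the product of a linear form and a positive definite quadratic form. Choose linear coordinates $(s,t,\zeta)$ in which this plane is $\zeta=0$ and

$$\pi(s,t,0)=s(s^2+t^2).$$

The half-plane $s>0$, $\zeta=0$ contains $e$, and hence lies in $K$. Put

$$c=s^2t+\tfrac1{10}t(s^2+t^2)+\varepsilon^{-2}s|\zeta|^2 .$$

Then $(c/\pi)(1,t,\varepsilon\zeta)$ converges in $C^2$ on bounded sets to

$$\frac{t}{1+t^2}+\frac{t}{10}+\frac{|\zeta|^2}{1+t^2}.$$

The derivative of the first two terms is $(t^4-8t^2+11)/[10(1+t^2)^2]$, which has four simple real zeros. The limit thus has two nondegenerate minima, and so does $c/\pi$ for small $\varepsilon$. This contradiction proves 2).

Conversely, let $(\pi,K)$ be hyperbolic and let $f=0$. In linear coordinates $(s,\zeta)$ in which a given ray of $K$ passes through $(1,0)$, the function $s|\zeta|^2/\pi$ has a nondegenerate minimum at that ray. Hence $f$ is $h$-locally convex everywhere.

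Suppose that some $c/\pi$ has nondegenerate minima at two rays. By convexity, a segment joining them lies in $K$. On the plane they span, $\pi$ is a product of three real linear forms, none of which vanishes on the segment. Perturb these forms so that they are pairwise independent. The restriction of the perturbed ratio to a slightly extended segment still has two nondegenerate minima.

Normalize the first linear form to $1$. The restricted ratio then becomes

$$r(t)=\alpha+\beta t+\frac{\gamma}{t-t_1}+\frac{\delta}{t-t_2},\qquad t_1\ne t_2,$$

on an interval containing neither pole. Its second derivative vanishes exactly when

$$\gamma^{1/3}(t-t_2)+\delta^{1/3}(t-t_1)=0 ,$$

and hence either identically or at most once. But the second derivative is positive at both minima and negative somewhere between them. This contradiction shows that the conjugate is single-valued. Q.E.D.

The restriction $k\ge2$ is needed. The curve $(t,e^t,e^{-t})$ is not algebraic, yet $f=0$ has a single-valued conjugate on it, because a nonzero function $a+be^t+ce^{-t}$ has at most two zeros.

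## 4. LIMITS OF LOCAL FENCHEL DUALITY

We turn to the problem

$$\text{minimize } f(x)+f_2(x)\qquad\text{subject to }x\in M, \tag{8}$$

where $f_2:R^n\to R$ is smooth and convex. Call $x$ a *Fenchel point* if $\nabla^2f_2(x)$ is positive definite and $x\in X(-\nabla f_2(x))$. These are the assumptions of Proposition 3 of Bertsekas (1978), with $f_1=f$. Such a point is a strict local minimum of (8), and its local dual problem has no duality gap. We ask when the value so obtained must be the global one.

Let H1) and H2) hold, and suppose that $n>n_2$. Use the point $p$ and the coordinates from the proof of Proposition 1. By (3) and closure under differentiation, $G_3(V)\ne\{0\}$. Choose $C\in G_3(V)$ and $v$ with $C(v)>0$, and a smooth family $w_q\in V^3(q)$ having cubic term $C$ at $q=0$.

Given $N$, put $q_i=i\varepsilon v$ for $i=1,\dots,N$. For small $\varepsilon>0$, the function $f$ is $h$-locally convex at each $q_i$, and

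$$w_{q_i}(q_j)=(j-i)^3\varepsilon^3C(v)+O(\varepsilon^4)<0,\qquad j<i. \tag{9}$$

Choose affine functions $a_i$ on $R^n$ such that $f+a_i$ has a nondegenerate minimum on $M$ at $q_i$. For $i=2,\dots,N$ in turn, first add a constant to $a_i$ so that

$$a_i(q_i)>a_j(q_i),\qquad(f+a_i)(q_i)>(f+a_j)(q_j),\qquad j<i.$$

Then use (9) to add a positive multiple of $w_{q_i}$ so that $a_i(q_j)<a_j(q_j)$ for $j<i$. The second change does not affect the value, gradient or Hessian of $a_i|_M$ at $q_i$. At the end, $a_i$ is strictly the largest of the $N$ affine functions near $q_i$.

Now let

$$f_2(x)=\tau\log\sum_{i=1}^N\exp[a_i(x)/\tau]+\tau|x|^2,\qquad\tau>0.$$

This function is analytic and strongly convex. As $\tau\to0$, it converges to $a_i$ in $C^2$ near $q_i$. Hence (8) has nondegenerate minima $x_i\to q_i$, with distinct values for small $\tau$.

Put $y_i=-\nabla f_2(x_i)$. The point $x_i$ is critical for $f_{y_i}$, and the Hessian of $f_{y_i}$ there converges to that of $f+a_i$ at $q_i$. So each $x_i$ is a Fenchel point for small $\tau$.

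On the other hand, take $f=0$ on the manifold $M_2$ of Example 1, where $n=n_2$. If $x$ is a Fenchel point and $y=-\nabla f_2(x)$, then $f_y$ is a strictly convex quadratic polynomial minimized at $x$. Convexity of $f_2$ gives, for every other $z\in M_2$,

$$f_2(z)-f_2(x)\ge f_y(z)-f_y(x)>0 .$$

We have proved the following.

**Proposition 3:** 1) Let H1) and H2) hold, and let $n>n_2$. For every $N$ and every neighborhood of $\bar x$, there is an analytic strongly convex $f_2$ such that (8) has at least $N$ Fenchel points in that neighborhood, with distinct values.

2) For $n=n_2$ there are $M$ and $f$ satisfying H1) and H2) such that, for every smooth convex $f_2$, any Fenchel point is the unique global minimum of (8).

In particular, on the manifolds of Proposition 2 the conjugate of $f=0$ is single-valued, and yet the local Fenchel dual problems for a suitable $f_2$ have arbitrarily many different optimal values.

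Two questions remain open. We have not determined the best bound in (1) when both $k$ and $N$ exceed one; for fixed $k$, its asymptotic growth per branch lies between $k+1$ and $k(k+3)/2$. Our proofs also use higher derivatives, and do not decide whether (1) holds for data that are only twice continuously differentiable.
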